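# When Is a Maximum Likelihood a Metric? The Triangle Inequality between KL-Divergence and Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a likelihood of the density ratio over a restricted function class gives a divergence that lies between the Kullback–Leibler (KL) divergence and an integral probability metric (IPM). This paper determines when such a divergence is a squared distance. We prove that the square root of the maximum penalized two-sample likelihood satisfies the triangle inequality exactly, under Lipschitz constraints and under Dirichlet-form penalties of any strength. For compact convex classes, we give a necessary and sufficient condition for the divergence to be comparable to a squared metric: the class must contain the squares of its members up to constant factors. The same condition decides whether the restricted forward and reverse KL-divergences are comparable. Matérn kernels satisfy it, while the Gaussian kernel and all nontrivial finite-dimensional linear models violate it. Finally, Sobolev penalties give a metric up to a constant along the whole path from the IPM to the unrestricted likelihood exactly when their order is below 3/2. In dimension three or more, no radial kernel does.

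## 1 Introduction

Two families of discrepancies dominate the comparison of probability measures. The KL-divergence and its relatives are maximal likelihoods, and the maximizer is the density ratio. The IPMs, which include the Wasserstein distance and the maximum mean discrepancy (MMD), satisfy the triangle inequality. That inequality is what allows one to replace a population by a sample, or to separate approximation error from estimation error.

Density-ratio estimation (DRE) and generative adversarial networks (GANs) work between these families, because they maximize a likelihood over a restricted class of functions. The resulting divergences have been studied extensively (Farnia & Tse, 2018; Glaser et al., 2021; Dupuis & Mao, 2022; Birrell et al., 2022). Their dual forms, limits and topologies are well understood. Much less is known about their metric structure.

Kato, Imaizumi & Minami (2022) propose that the maximum likelihood of the density ratio under stratified sampling is itself a distance, and call their divergences density ratio metrics (DRMs). They write the symmetric DRM in the form of an IPM. However, their normalization constraints make the function class depend on the two measures, so the triangle inequality does not follow. It fails in general (Section 3.1). Their question therefore remains open: can a likelihood of the density ratio connect the KL-divergence to an IPM through metrics, and for which IPMs?

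We show that the answer depends on the algebraic structure of the function class. Our contributions are the following.

- The square root of the maximum penalized likelihood is exactly a metric for every *contractive* penalty (Theorem 3.3). This covers the original GAN objective with Lipschitz discriminators, and first-derivative roughness penalties.
- For a compact convex class, the likelihood and all DRMs are comparable to one squared metric if and only if the class *contains its squares* (Theorem 4.3). Otherwise each of them violates the triangle inequality by arbitrarily large factors.
- Sobolev penalties are metric uniformly in their strength if and only if their order is below 3/2 (Theorem 5.1). No radial MMD has this property in dimension $d\ge3$ (Theorem 5.2).

Section 2 fixes the setting. Section 3 constructs exact metrics, Section 4 gives the characterization, and Section 5 treats uniformity in the penalty. Proofs are in the appendices.

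## 2 Problem Setting

Let $\mathcal W$ be a compact connected metric space, and let $P,Q,R$ be Borel probability measures on it. We assume neither densities nor common supports. The ratio $dP/dQ$ is modeled as $r=e^g$ with $g\in C(\mathcal W)$.

**Notation.** We write $Pg=\int g\,dP$, $\operatorname{osc}g=\max g-\min g$ and $\mathrm{IPM}_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}(P-Q)g$. The relation $D\asymp D'$ means that $D'/C\le D\le CD'$ with $C$ independent of the measures. We put
$$\Lambda(u)=\log\cosh\frac u2,\qquad \ell(u)=\log\frac2{1+e^{-u}}=\frac u2-\Lambda(u).$$

**The stratified likelihood.** Relative to $M=(P+Q)/2$, the model gives $P$ and $Q$ the densities $2r/(1+r)$ and $2/(1+r)$. For two samples of equal size, the expected log-likelihood is
$$\mathcal L(g;P,Q)=P\ell(g)+Q\ell(-g).$$
This is the case-control likelihood (Qin, 1998) and, up to an additive constant, the GAN objective of Goodfellow et al. (2014).

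A *penalty* is an even map $\Psi:C(\mathcal W)\to[0,\infty]$ with $\Psi(0)=0$. Define
$$J_\Psi(P,Q)=\sup_g\{\mathcal L(g;P,Q)-\Psi(g)\}.$$
A symmetric class $\mathcal G\ni0$ is identified with the penalty that is $0$ on $\mathcal G$ and $\infty$ elsewhere.

We use two elementary bounds. Since $0\le\Lambda(u)\le u^2/8$,
$$\tfrac12(P-Q)g-\tfrac18(P+Q)g^2\le\mathcal L(g;P,Q)\le\tfrac12(P-Q)g.\tag{1}$$
With $v=\tanh(g/2)$ we have $\ell(\pm g)=\log(1\pm v)\le\pm v-v^2/4$, so
$$\mathcal L(g;P,Q)\le(P-Q)v-\tfrac14(P+Q)v^2.\tag{2}$$

**The DRMs.** We use the unconstrained form that Kato et al. (2022) optimize, shifted to vanish at $P=Q$. For $\lambda\in[0,1]$,
$$\mathrm{DRM}^\lambda_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}\big\{(P-Q)g-\lambda Q(e^g-1-g)-(1-\lambda)P(e^{-g}-1+g)\big\}.$$
The cases $\lambda=1$ and $\lambda=0$ are the restricted forward and reverse KL-divergences.

A divergence $D$ satisfies the *weak triangle inequality with constant* $K\ge1$ if
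$$D(P,Q)\le K\{D(P,R)+D(R,Q)\}\quad\text{for all }P,Q,R.$$
If $D$ is comparable to any positive power of a pseudometric, this holds for some $K$.

## 3 Maximum Penalized Likelihood as a Metric

### 3.1 Recap: Unrestricted Models

Without a penalty, $J$ equals $\mathrm{KL}(P\|M)+\mathrm{KL}(Q\|M)$, twice the Jensen–Shannon divergence. Its integrand is
$$H(p,q)=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}=\max_u\{p\ell(u)+q\ell(-u)\},$$
and the maximum is attained at $u=\log(p/q)$.

**Proposition 3.1** (Endres & Schindelin, 2003). *The function $\sqrt H$ satisfies the triangle inequality on $(0,\infty)$.*

The choice of objective matters. On two points, the unrestricted $\mathrm{DRM}^{1/2}$ equals $\frac12(p-q)(\operatorname{logit}p-\operatorname{logit}q)$. By Cauchy–Schwarz, its square root is superadditive over adjacent intervals, in general strictly. Hence neither it nor its square root is a metric.

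The function class also matters. On $[-1,1]$, take the affine functions with slope at most one in absolute value. Let $P=\delta_\varepsilon$, $Q=\delta_0$ and $R=(\delta_{-1}+\delta_1)/2$. Then $J(P,Q)\ge\ell(\varepsilon)\sim\varepsilon/2$, whereas $J(R,Q)=0$ and $J(P,R)=O(\varepsilon^2)$.

### 3.2 Exact Triangle Inequality

**Definition 3.2.** A penalty $\Psi$ is *contractive* if
$$\frac{\Psi(\varphi\circ g)}t+\frac{\Psi(\psi\circ g)}{1-t}\le\Psi(g)$$
for all $g$, all $t\in(0,1)$, and all smooth nondecreasing $\varphi,\psi$ that vanish at $0$ and satisfy $\varphi'^2/t+\psi'^2/(1-t)\le1$.

Such $\varphi,\psi$ are 1-Lipschitz, and so is the map $u\mapsto(\varphi(u)/\sqrt t,\psi(u)/\sqrt{1-t})$ into $\mathbb R^2$. The following penalties and their sums are therefore contractive.

- Any class closed under composition with smooth nondecreasing 1-Lipschitz maps fixing $0$. Examples are the balls that define the Wasserstein, total variation, Dudley and Kolmogorov distances, at any radius. Convexity is not needed.
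- The penalties $\alpha\int|\nabla g|^p\,d\mu$ on $C^1$ functions and $\alpha\iint|g(x)-g(y)|^p\,d\nu(x,y)$, for $p\ge2$ and fixed measures $\mu,\nu$. For $p=2$ these are Dirichlet forms, and include first-derivative penalties in the tradition of Good & Gaskins (1971).

**Theorem 3.3.** *If $\Psi$ is contractive, then $\sqrt{J_\Psi}$ is a pseudometric.*

The proof is in Appendix A. Smoother classes also give exact metrics if the density ratio is clipped.

**Theorem 3.4.** *There is a universal $\varepsilon_0>0$ with the following property. Let $N:C(\mathcal W)\to[0,\infty]$ be a lower semicontinuous seminorm such that, for some $A\ge1$,*
$$N(fg)\le A\{\|f\|_\infty N(g)+N(f)\|g\|_\infty\}.$$
*Then, for every $L>0$, the class $\mathcal G=\{g:N(g)\le L,\ \|g\|_\infty\le\varepsilon_0/A\}$ makes $\sqrt{J_{\mathcal G}}$ a pseudometric.*

The hypothesis is the standard product estimate for Hölder and Sobolev norms of any order. The proof is in Appendix B.

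### 3.3 From the Metric to the KL-divergence and the IPMs

Let $N$ be a seminorm that vanishes on constants, is finite on a dense subspace of $C(\mathcal W)$, and satisfies $\operatorname{osc}g\le CN(g)$. Let $I$ be the IPM of its unit ball. Centering $g$ and optimizing its scale in (1) gives
$$\frac{I^2}{16\alpha+4C^2}\le J_{\alpha N^2}\le\frac{I^2}{16\alpha},\qquad \max_{0\le l\le L}\Big(\frac{lI}2-\frac{C^2l^2}4\Big)\le J_{\{N\le L\}}\le\frac{LI}2.$$

Both divergences thus separate measures and induce the topology of $I$. Moreover, $4\sqrt{\alpha J_{\alpha N^2}}\to I$ as $\alpha\to\infty$, and $2J_{\{N\le L\}}/L\to I$ as $L\to0$. In the opposite limits both increase to $\mathrm{KL}(P\|M)+\mathrm{KL}(Q\|M)$, because $\ell$ is Lipschitz and $\{N<\infty\}$ is dense in $L^1(M)$.

For example, $N(g)^2=\int_0^1g'^2$ gives a path of metrics from the Jensen–Shannon distance to the Cramér distance, which is an MMD.

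### 3.4 Estimation Error Bounds and GANs

Let $P_n$ and $Q_m$ be empirical measures of i.i.d. samples from $P$ and $Q$.

**Corollary 3.5.** *Let $\Psi$ be contractive and $\rho=\sqrt{J_\Psi}$. Let $\hat Q$ minimize $J_\Psi(P_n,\cdot)$ over a family $\mathcal Q$. Then*
$$|\rho(P_n,Q_m)-\rho(P,Q)|\le\rho(P_n,P)+\rho(Q_m,Q),\qquad \rho(P,\hat Q)\le\inf_{Q\in\mathcal Q}\rho(P,Q)+2\rho(P_n,P).$$
*For $\Psi(g)=\alpha\int_0^1g'^2$, every $P$ on $[0,1]$ satisfies $\mathbb E\rho(P_n,P)^2\le1/(4n\sqrt\alpha)$.*

These bounds need no assumption on the true density ratio. The proof is in Appendix C.

## 4 Characterization of the Function Classes

**Definition 4.1.** A class $\mathcal G\subset C(\mathcal W)$ is *regular* if it is nonempty, convex, symmetric, invariant under adding constants, and compact modulo constants. We let $\mathcal G_0$ be the set of its members that vanish somewhere, and put $B=\max_{g\in\mathcal G}\operatorname{osc}g$.

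**Definition 4.2.** A regular class *contains its squares* if there is $c>0$ such that every $g\in\mathcal G_0$ admits $h\in\mathcal G$ with $cg^2\le h\le g^2$ on $\mathcal W$.

**Theorem 4.3.** *For a regular class $\mathcal G$, the following are equivalent.*

*(a) $\mathcal G$ contains its squares.*

*(b) At least one of the divergences $J_{\mathcal G}$ and $\mathrm{DRM}^\lambda_{\mathcal G}$, $\lambda\in[0,1]$, satisfies a weak triangle inequality.*

*(c) There is a pseudometric $\rho$ with $J_{\mathcal G}\asymp\rho^2$ and $\mathrm{DRM}^\lambda_{\mathcal G}\asymp\rho^2$, uniformly in $\lambda\in[0,1]$.*

*(d) The restricted forward and reverse KL-divergences are comparable: $\mathrm{DRM}^1_{\mathcal G}\asymp\mathrm{DRM}^0_{\mathcal G}$.*

The proof is in Appendix D. The reason for (a) is as follows. A function $g$ can separate $P$ from $Q$ because its variance under them is small. A third measure can remove this advantage by inflating that variance. The class detects such a measure only if it contains a function resembling $g^2$.

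**Corollary 4.4.** *Let $\mathcal W=[0,1]^d$ and $\mathcal G=\{f+c:\|f\|_V\le L,\ c\in\mathbb R\}$ with $L>0$. The conditions of Theorem 4.3*

*(i) hold if $V$ is a Hölder space or a Sobolev space $H^s$ with $s>d/2$, and hence for every Matérn kernel;*

*(ii) fail if $V\subset C(\mathcal W)$ is finite-dimensional and contains a nonconstant function;*

*(iii) fail if $V$ is the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel.*

The proof is in Appendix E. Matérn and Gaussian MMDs induce the same topology, but only the former gives a likelihood comparable to a power of a metric.

The constants in Theorem 4.3 depend on $B$. For the likelihood itself this dependence can be removed.

**Theorem 4.5.** *If $\mathcal G$ is regular and $J_{\mathcal G}$ satisfies the weak triangle inequality with constant $K$, then some pseudometric $\rho$ satisfies $\rho^2\le J_{\mathcal G}\le5K^2\rho^2$.*

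The proof is in Appendix F. No such statement holds for general functions, as $|x-y|^3$ on the line shows.

## 5 On the Roughness Penalties

The *path* of a seminorm $N$ consists of the penalties $\alpha N^2$, $\alpha>0$, and the classes $\{N\le L\}$, $L>0$. We call $N$ *uniformly metric* if there is one constant $K$ such that each $\Psi$ on its path admits a pseudometric $\rho$ with $\rho^2\le J_\Psi\le K\rho^2$.

### 5.1 Sobolev Penalties

On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let $[g]_s^2=\sum_k|k|^{2s}|\hat g(k)|^2$ with $s>0$.

**Theorem 5.1.** *In every dimension, $[\cdot]_s$ is uniformly metric if and only if $s<3/2$. For $s\le1$ one can take $K=1$.*

Second-derivative penalties and the third-derivative penalty of Silverman (1982) therefore fall on the negative side.

### 5.2 Kernel Penalties

Let $k$ be a continuous positive definite kernel on $\mathbb R^d$ with RKHS $\mathcal H$, and let $\mathcal W$ be a ball. Put
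$$N_k(g)=\inf\{\|f\|_{\mathcal H}:f-g\text{ is constant on }\mathcal W\}.$$
The IPM of its unit ball is the MMD of $k$.

**Theorem 5.2.** *If $d\ge3$ and $k$ is nonconstant and depends only on $|x-y|$, then $N_k$ is not uniformly metric. For $d=2$, it is uniformly metric when $k$ is a Matérn kernel of smoothness less than $1/2$.*

Both theorems are proved in Appendix G. In the negative cases the best weak triangle constant is unbounded, for the penalties and for the constraints alike. Together with Theorem 3.4, this shows that clipping the ratio changes the geometry of kernel-based DRE. Lipschitz constraints need no clipping.

### 5.3 Related Work

**Interpolating divergences.** Liu et al. (2017) study the topology of adversarial divergences. Zhang et al. (2018) bound restricted $f$-divergences by powers of IPMs, and the estimates in Section 3.3 are of that kind. Such bounds do not imply a weak triangle inequality. To our knowledge, the literature on interpolating divergences cited in Section 1 contains neither Theorem 3.3 nor a criterion such as Theorem 4.3.

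**Unbalanced transport.** The closest positive results concern the Hellinger–Kantorovich distance (Liero et al., 2018; Chizat et al., 2018) and its extension to power entropies (De Ponti, 2020). By duality, these cover Lipschitz discriminators with exponential and power losses. They do not treat the likelihood $\ell$, roughness penalties or kernels.

**Sources of the techniques.** Definition 3.2 adapts the contraction property of Dirichlet forms (Ma & Röckner, 1992). Lemma D.2 is a discrete form of the Hamilton–Jacobi duality for Hellinger-type distances (Liero et al., 2018; Baudoin & Eldredge, 2021). The automatic smoothness of radial kernels used in Theorem 5.2 goes back to Schoenberg (1938).

## 6 Conclusion

A likelihood of the density ratio can connect a sum of two KL-divergences to an IPM through exact metrics. For a fixed regular class, it is comparable to a squared metric precisely when the class contains its squares. We leave two questions open. We do not know whether $K=1$ is possible for some Sobolev orders in $(1,3/2)$. Our necessary condition also assumes convexity, so it does not classify finite neural networks.

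## A Proof of Theorem 3.3

We split a discriminator for $(P,Q)$ into one for $(P,R)$ and one for $(R,Q)$, without using $R$. Fix $t\in(0,1)$ and write $\bar t=1-t$. Since $\ell$ is an increasing diffeomorphism from $\mathbb R$ onto $(-\infty,\log2)$, we can define
$$\varphi_t(u)=\ell^{-1}(t\ell(u)),\qquad\varphi=\varphi_t,\qquad\psi(u)=-\varphi_{\bar t}(-u).$$
These maps are smooth, increasing and vanish at $0$. They satisfy $\ell(\varphi(u))=t\ell(u)$ and $\ell(-\psi(u))=\bar t\ell(-u)$.

**Lemma A.1.** *For every $u\in\mathbb R$,*
$$E(u):=\frac{\ell(-\varphi(u))}t+\frac{\ell(\psi(u))}{\bar t}\ge0,\qquad\frac{\varphi'(u)^2}t+\frac{\psi'(u)^2}{\bar t}\le1.$$

*Proof.* Put $p=e^{\varphi(u)}$ and $q=e^{-\psi(u)}$. The maxima defining $H(p,1)$ and $H(1,q)$ are attained at $\varphi(u)$ and $\psi(u)$. By Proposition 3.1 and Cauchy–Schwarz,
$$H(p,q)\le\frac{H(p,1)}t+\frac{H(1,q)}{\bar t}=p\ell(u)+q\ell(-u)+E(u)\le H(p,q)+E(u).$$
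This proves the first claim.

Let $v=\tanh(u/2)$, $y=1-tv$ and $z=1+\bar tv$. We have $e^{\ell(u)}=1+v$, $\ell'=1-e^\ell/2$ and $(1+v)^t\le1+tv$. Hence
$$\varphi'(u)=\frac{t(1-v)}{2-(1+v)^t}\le\frac{t(1-v)}y,\qquad\psi'(u)\le\frac{\bar t(1+v)}z.$$
Using $1-v=y-\bar tv$, $1+v=z+tv$ and $z-y=v$, we get
$$\frac{t(1-v)^2}{y^2}+\frac{\bar t(1+v)^2}{z^2}-1=\frac{t\bar tv^2}{yz}\Big(\frac{\bar tz}y+\frac{ty}z-2\Big).$$
If $v\ge0$, then $\bar t\le y\le z\le1+\bar t$, so the bracket is at most $(1+\bar t)+t-2=0$. If $v<0$, then $t\le z\le y\le1+t$, and it is at most $\bar t+(1+t)-2=0$. ∎

The function $J_\Psi$ is nonnegative and symmetric, and it vanishes on the diagonal by (1). For every $g$, Lemma A.1 gives
$$\frac{\mathcal L(\varphi\circ g;P,R)}t+\frac{\mathcal L(\psi\circ g;R,Q)}{\bar t}=\mathcal L(g;P,Q)+R(E\circ g)\ge\mathcal L(g;P,Q).\tag{3}$$
Subtracting the penalties and using contractivity yields $J_\Psi(P,Q)\le J_\Psi(P,R)/t+J_\Psi(R,Q)/\bar t$. The infimum of the right side over $t$ is $\big(\sqrt{J_\Psi(P,R)}+\sqrt{J_\Psi(R,Q)}\big)^2$. ∎

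## B Proof of Theorem 3.4

By (3) and symmetry, it suffices to show that $\varphi_t\circ g\in\mathcal G$ for all $g\in\mathcal G$ and $t\in(0,1)$. The sup-norm bound is preserved because $|\varphi_t(u)|\le|u|$.

The function $\varphi_t(u)=-\log(2e^{-t\ell(u)}-1)$ is holomorphic for $|t|<2$ and small $|u|$. The difference $\varphi_t(u)-tu$ vanishes at $t=0$, at $t=1$, and to second order at $u=0$. Cauchy's estimates give a universal $C$ such that
$$\varphi_t(u)=tu+t\bar t\sum_{j\ge2}c_j(t)u^j,\qquad|c_j(t)|\le C^{j-1},$$
for $t\in[0,1]$ and $|u|<1/C$. By induction, $N(g^j)\le(2A\|g\|_\infty)^{j-1}N(g)$. With $\varepsilon_0=1/(4C)$, lower semicontinuity gives
$$N(\varphi_t\circ g)\le\Big(t+t\bar t\sum_{j\ge2}2^{1-j}\Big)N(g)\le N(g).\qquad∎$$

## C Proof of Corollary 3.5

The first two bounds follow from the triangle inequality. For the last, $v=\tanh(g/2)$ satisfies $g'^2\ge4v'^2$, so (2) gives
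$$J_\Psi(P_n,P)\le\sup_{v\in C^1}\Big\{(P_n-P)v-\tfrac14Pv^2-4\alpha\int v'^2\Big\}.$$

Partition $[0,1]$ into $j$ intervals $S$ of equal length, and discard those with $P(S)=0$. Let $\bar v$ be the conditional mean of $v$ under $P$ on each interval. Then
$$(P_n-P)\bar v-\tfrac14Pv^2\le\sum_S\frac{(P_n(S)-P(S))^2}{P(S)},$$
and the right side has mean at most $(j-1)/n$.

Also $(P_n-P)(v-\bar v)=\int v'Z$, where for $x\in S$
$$Z(x)=P_n(S\cap(x,1])-P_n(S)\,P((x,1]\mid S).$$
We have $\mathbb EZ(x)^2\le P(S)/(4n)$. Hence $\int(v'Z-4\alpha v'^2)\le\int Z^2/(16\alpha)$, whose mean is at most $1/(64\alpha nj)$. Take $j=\lceil1/(8\sqrt\alpha)\rceil$. ∎

## D Proof of Theorem 4.3

Put $M_\lambda=(1-\lambda)P+\lambda Q$ and
$$q_\lambda(g;P,Q)=(P-Q)g-M_\lambda g^2,\qquad\Delta_\lambda(P,Q)=\sup_{g\in\mathcal G}q_\lambda(g;P,Q).$$
Each of $J_{\mathcal G}$, $\mathrm{DRM}^\lambda_{\mathcal G}$ and $\Delta_\lambda$ has the form
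$$D(P,Q)=\sup_{g\in\mathcal G}\{Pa(g)+Qb(g)\},\qquad a(u)=\beta u-e_1(u),\quad b(u)=-\beta u-e_2(u).\tag{4}$$
Here $e_1,e_2$ are convex, nonnegative and vanish at $0$, and $e_1+e_2>0$ elsewhere.

A function without a zero has constant sign, since $\mathcal W$ is connected. Shifting it until it touches zero does not decrease the objective. The supremum in (4) can therefore be taken over $\mathcal G_0$, or over the compact convex set $\mathcal G_B=\{g\in\mathcal G:|g|\le B\}\supset\mathcal G_0$.

**Lemma D.1.** *$\mathrm{DRM}^\lambda_{\mathcal G}\asymp\Delta_\lambda$ and $J_{\mathcal G}\asymp\Delta_{1/2}$, with constants depending only on $B$.*

*Proof.* For some $C=C(B)\ge1$, the DRM objective on $\mathcal G_B$ lies between $(P-Q)g-CM_\lambda g^2$ and $(P-Q)g-M_\lambda g^2/C$. The same holds for $2\mathcal L$ with $\lambda=1/2$. The upper bound equals $Cq_\lambda(g/C)$. The lower bound, evaluated at $g/C$, equals $q_\lambda(g)/C$. Since $g/C\in\mathcal G_B$, the claim follows. ∎

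**Lemma D.2** (Chains). *Suppose that $\max(f_0^2,f_1^2)\le A(f_1-f_0)$, and put $f_\sigma=(1-\sigma)f_0+\sigma f_1$. Let $P_0,\dots,P_n$ be any probability measures, let $w_1,\dots,w_n>0$ sum to one, and let $\lambda\in[0,1]$. Then there are $\sigma_i\in[0,1]$ with*
$$P_0f_0-P_nf_1\le\sum_{i=1}^n\frac A{w_i}\,q_\lambda\Big(\frac{w_i}Af_{\sigma_i};P_{i-1},P_i\Big).$$

*Proof.* Let $\tau_i=w_1+\dots+w_i$ and $\sigma_i=\tau_{i-1}+(1-\lambda)w_i$. Then
$$P_{i-1}f_{\tau_{i-1}}-P_if_{\tau_i}=(P_{i-1}-P_i)f_{\sigma_i}-w_i\{(1-\lambda)P_{i-1}+\lambda P_i\}(f_1-f_0).$$
By convexity, $f_1-f_0\ge f_{\sigma_i}^2/A$. Insert this bound and sum over $i$. ∎

We will combine this lemma with the identity $\inf_w\sum_ix_i/w_i=(\sum_i\sqrt{x_i})^2$.

**Lemma D.3** (Duality). *Let $D$ and $\tilde D$ have the form (4), with pairs $(a,b)$ and $(\tilde a,\tilde b)$. Fix $n$, and suppose that $\tilde D(P_0,P_n)\le K\sum_{i=1}^nD(P_{i-1},P_i)$ for all $P_0,\dots,P_n$. Then every $g\in\mathcal G_0$ admits $g_1,\dots,g_n\in\mathcal G$ such that, pointwise,*
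$$\tilde a(g)\le Ka(g_1),\qquad b(g_i)+a(g_{i+1})\ge0\ \ (1\le i<n),\qquad\tilde b(g)\le Kb(g_n).$$

*Proof.* Define $U_0=Ka(g_1)-\tilde a(g)$ and $U_n=Kb(g_n)-\tilde b(g)$. For $1\le i<n$, define $U_i=K\{b(g_i)+a(g_{i+1})\}$.

The sum $\sum_iP_iU_i$ is affine in the measures. It is continuous and concave in $(g_1,\dots,g_n)\in\mathcal G_B^n$. By hypothesis, its maximum over $\mathcal G_B^n$ is nonnegative for every choice of measures. The minimax theorem (Fan, 1953) gives one tuple $(g_i)$ that works for all measures. Taking point masses, we obtain $\sum_iU_i(x_i)\ge0$ for all points $x_0,\dots,x_n$.

Let $g(x_*)=0$. Then $0\le\sum_iU_i(x_*)=-K\sum_i(e_1+e_2)(g_i(x_*))$. Thus every $g_i$, and hence every $U_i$, vanishes at $x_*$. Varying one point and holding the others at $x_*$ gives $U_i\ge0$. ∎

**(a) implies (c).** Let $g\in\mathcal G_0$, let $h$ be as in Definition 4.2, and let $\mu\in[0,1]$. Put $f_0=g-(1-\mu)h$ and $f_1=g+\mu h$. Since $h\le g^2$,
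$$q_\mu(g;P_0,P_n)\le P_0f_0-P_nf_1.$$
Moreover, $f_j^2\le(1+B)^2g^2\le A(f_1-f_0)$ with $A=\max\{2,(1+B)^2/c\}$. Since $f_\sigma\in2\mathcal G$, each $w_if_\sigma/A$ belongs to $\mathcal G$. Lemma D.2 gives, for all $\lambda,\mu$ and all chains,
$$\Delta_\mu(P_0,P_n)\le A\Big(\sum_i\sqrt{\Delta_\lambda(P_{i-1},P_i)}\Big)^2.\tag{5}$$

Let $\rho(P,Q)$ be the infimum of $\sum_i\sqrt{\Delta_{1/2}(P_{i-1},P_i)}$ over finite chains from $P$ to $Q$. This is a pseudometric. By (5), $\Delta_\lambda\le A\rho^2$ and $\rho^2\le\Delta_{1/2}\le A\Delta_\lambda$ for every $\lambda$. Lemma D.1 now gives (c).

**(c) implies (b) and (d).** This is immediate.

For the two remaining implications, it suffices to construct $h$ for $g\in\mathcal G_0$ with $|g|\le1/2$. The general case follows by replacing $g$ with $g/\max(1,2B)$.

**(b) implies (a).** By Lemma D.1, some $\Delta_\lambda$ satisfies the weak triangle inequality, say with constant $K\ge1$. Apply Lemma D.3 with $n=2$, $a(u)=u-(1-\lambda)u^2$ and $b(u)=-u-\lambda u^2$. It gives $g_1,g_2\in\mathcal G$ with
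$$g_2-g_1\ge\lambda g_1^2+(1-\lambda)g_2^2,\qquad g-(1-\lambda)g^2\le Kg_1\le Kg_2\le g+\lambda g^2.$$
Hence $|Kg_i-g|\le g^2\le|g|/2$, and so $g_i^2\ge g^2/(4K^2)$. The function $h=(g_2-g_1)/2$ belongs to $\mathcal G$ and satisfies $g^2/(8K^2)\le h\le g^2$.

**(d) implies (a).** We have $\Delta_1\le K\Delta_0$ for some $K\ge1$. Lemma D.3 with $n=1$ gives $g_1\in\mathcal G$ with $Kg_1^2\le Kg_1-g\le g^2$. Again $g_1^2\ge g^2/(4K^2)$, and $h=(Kg_1-g)/(K+1)\in\mathcal G$ has the required bounds. ∎

## E Proof of Corollary 4.4

All three kinds of ball are compact in $C(\mathcal W)$, so the classes are regular.

**(i)** These spaces are Banach algebras containing the constants. Each $g\in\mathcal G_0$ has the form $f-f(x_*)$ with $\|f\|_V\le L$. Thus $\|g^2\|_V\le CL^2$, and a fixed small multiple of $g^2$ belongs to $\mathcal G$.

**(ii)** Suppose that (a) holds, and take a nonconstant $g\in\mathcal G_0$. Iterating (a) gives $h_j\in\mathcal G_0$ pointwise comparable to $g^{2^j}$ for each $j\ge1$. By connectedness, $|g|$ takes arbitrarily small positive values. The $h_j$ are therefore linearly independent, which is impossible in finite dimension.

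**(iii)** Rescale so that the kernel is $e^{-|x-y|^2/2}$. Restricted to the first axis, the elements of its RKHS of norm at most $L$ are exactly the functions (Steinwart et al., 2006)
$$e^{-x^2/2}F(x),\qquad F(x)=\sum_jF_jx^j,\qquad\sum_jj!\,F_j^2\le L^2.$$

For $j\ge1$, take $g\in\mathcal G_0$ with restriction $Le^{-x^2/2}x^j/\sqrt{j!}$. Suppose that $h\in\mathcal G$ satisfies $cg^2\le h\le g^2$. Its restriction $c_0+e^{-x^2/2}F(x)$ is analytic, so it equals $\gamma x^{2j}+O(x^{2j+1})$ with $\gamma\ge cL^2/j!$.

From $F=e^{x^2/2}(h-c_0)$ we get $|c_0|=|F_0|\le L$ and $F_{2j}=\gamma-c_0/(2^jj!)$. Therefore
$$L\ge\sqrt{(2j)!}\,F_{2j}\ge\binom{2j}j^{1/2}(cL^2-2^{-j}L).$$
This fails for large $j$. ∎

## F Proof of Theorem 4.5

Iterating the hypothesis gives $J_{\mathcal G}(P_0,P_4)\le K^2\sum_{i=1}^4J_{\mathcal G}(P_{i-1},P_i)$. Fix $g\in\mathcal G_0$, and take $g_1,\dots,g_4$ from Lemma D.3.

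The inequalities $\ell(-g_i)+\ell(g_{i+1})\ge0$ say that
$$g_{i+1}-g_i\ge2\Lambda(g_i)+2\Lambda(g_{i+1})\ge0.$$
Since $\ell<\log2$, they also imply $g_i<\log3$ and $g_{i+1}>-\log3$. In particular $|g_2|,|g_3|<\log3$. On this range $\Lambda(u)\ge u^2/10$, so $g_2^2+g_3^2\le5(g_3-g_2)$.

Put $f_0=K^2g_2/2$ and $f_1=K^2g_3/2$. The bound $\ell(u)\le u/2$ gives
$$\ell(g)\le K^2g_1/2\le f_0,\qquad\ell(-g)\le-K^2g_4/2\le-f_1.$$
Lemma D.2 applies with $A=5K^2/2$, and each $w_if_\sigma/A$ belongs to $\mathcal G$. Since $q_{1/2}\le2\mathcal L$ by (1), every chain satisfies
$$J_{\mathcal G}(P_0,P_n)\le5K^2\Big(\sum_i\sqrt{J_{\mathcal G}(P_{i-1},P_i)}\Big)^2.$$
Define $\rho$ as the infimum of the sum over chains. ∎

## G Proofs of Theorems 5.1 and 5.2

### G.1 Positive Cases

For $s=1$, $[g]_s^2$ is a multiple of $\int|\nabla g|^2$. For $s<1$, it is a multiple of
$$\int_{\mathbb T^d}\int_{\mathbb R^d}|g(x+y)-g(x)|^2|y|^{-d-2s}\,dy\,dx.$$
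In both cases every penalty on the path is contractive, and Theorem 3.3 applies.

For $1<s<3/2$ we use the theorem of Bourdaud & Meyer (1991) that $\||u|\|_{H^s(\mathbb R)}\le C_s\|u\|_{H^s(\mathbb R)}$ for real $u$.

**Lemma G.1.** *Let $1<s<3/2$, and let $\phi\in C^2(\mathbb R)$ with $\phi''\in L^1$. Then $[\phi\circ g]_s\le C[g]_s$ for continuous $g$, where $C$ depends only on $\phi$, $s$ and $d$.*

*Proof.* Since $|k|^{2s}$ is comparable to $\sum_i|k_i|^{2s}$, Fubini's theorem reduces the claim to $d=1$. A nonnegative smooth partition of unity transfers the Bourdaud–Meyer bound to the circle.

Let $c\in\mathbb R$. If $g-c$ has no zero, then $[|g-c|]_s=[g]_s$. Otherwise $\|g-c\|_\infty\le\operatorname{osc}g\le C[g]_s$. In both cases $[|g-c|]_s\le C[g]_s$, uniformly in $c$. For some constant $\beta$,
$$\phi(u)=\phi(0)+\beta u+\tfrac12\int(|u-c|-|c|)\phi''(c)\,dc.$$
Minkowski's inequality completes the proof. ∎

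Let $v=\tanh(g/2)$, $f_0=v-v^2/4$ and $f_1=v+v^2/4$. By (2), $\mathcal L(g;P_0,P_n)\le P_0f_0-P_nf_1$. We also have $f_j^2\le4(f_1-f_0)$. By Lemma G.1, $[f_\sigma]_s^2\le C[g]_s^2$ for some $C\ge1$.

Apply Lemma D.2 with $A=\max(4,2C)$, and use $q_{1/2}\le2\mathcal L$. For $\Psi=\alpha[\cdot]_s^2$ we obtain
$$\mathcal L(g;P_0,P_n)\le\sum_i\frac{2A}{w_i}\Big(J_\Psi(P_{i-1},P_i)+\frac{\alpha Cw_i^2}{A^2}[g]_s^2\Big)\le2A\sum_i\frac{J_\Psi(P_{i-1},P_i)}{w_i}+\Psi(g).$$
The last bound also holds for the class $\{[\cdot]_s\le L\}$, since $[w_if_\sigma/A]_s\le[g]_s$. Taking the supremum over $g$ and the infimum over weights and chains proves that $[\cdot]_s$ is uniformly metric, with $K=2A$.

The RKHS of a planar Matérn kernel of smoothness less than $1/2$ is $H^s(\mathbb R^2)$ with $1<s<3/2$. Place the disc $\mathcal W$ inside a larger torus. A smooth cutoff shows that $N_k(g)$ is comparable to $\inf\{[f]_s:f|_{\mathcal W}=g\}$. Hence Lemma G.1 holds for $N_k$, and the same argument applies.

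### G.2 Negative Cases

**Lemma G.2.** *Let $N$ be a seminorm and let $\mu_-,\mu_0,\mu_+$ be probability measures. Suppose that $|(\mu_++\mu_--2\mu_0)u|\le\kappa N(u)$ whenever $N(u)<\infty$. Suppose also that some $g$ equals $0$ on the support of $\mu_0$, equals $1$ on the support of $\mu_+$, and has $N(g)\le L$, where $L>0$.*

*If $\kappa L\le\varepsilon^2/2$ with $0<\varepsilon\le1/2$, then every weak triangle constant of $J_\Psi$ is at least $1/(17\varepsilon)$. This holds both for the class $\{N\le L\}$ and for the penalty $\alpha N^2$ with $\alpha=\varepsilon/(8L^2)$.*

*Proof.* Take $Q=\mu_0$, $P=(1-\varepsilon)\mu_0+\varepsilon\mu_+$ and $R=(\mu_++\mu_-)/2$. Since $\ell(1)>3/8$ and $\Psi(g)\le\varepsilon/8$, we have $J_\Psi(P,Q)\ge\varepsilon/4$.

For either choice of $\Psi$,
$$\sup_u\{\tfrac12|(Q-R)u|-\Psi(u)\}\le\max\Big\{\frac{\kappa L}4,\frac{\kappa^2}{64\alpha}\Big\}\le\frac{\varepsilon^2}8.$$
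By (1), $J_\Psi(R,Q)\le\varepsilon^2/8$.

Next, $P+R\ge(\mu_0+\mu_+)/2$, and $yz-\log\cosh z\le y^2$ for $|y|\le1$ and all $z$. Therefore
$$\mathcal L(u;P,R)\le\tfrac12(Q-R)u+\tfrac12(\mu_0+\mu_+)\big(\varepsilon|u|-\Lambda(u)\big)\le\tfrac12(Q-R)u+4\varepsilon^2.$$
Thus $J_\Psi(P,R)+J_\Psi(R,Q)\le17\varepsilon^2/4$. ∎

We apply the lemma to $\mu_{r-\delta},\mu_r,\mu_{r+\delta}$ from a one-parameter family of measures. Let $m_r$ represent integration against $\mu_r$ in the Hilbert space underlying $N$. In both families below, each $m_r$ is continuous and is constant on the support of each $\mu_{r'}$. We may therefore take $g=(m_{r+\delta}-m_r)/\|m_{r+\delta}-m_r\|^2$ plus a suitable constant. It remains to find $r$ such that
$$\kappa L=\frac{\|m_{r+\delta}+m_{r-\delta}-2m_r\|}{\|m_{r+\delta}-m_r\|}\longrightarrow0\qquad(\delta\to0).\tag{6}$$

**Sobolev penalties with $s\ge3/2$.** Let $\mu_r$ be uniform on $\{x_1=r\}$, and work in the space of mean-zero $H^s$ functions. The square of the ratio in (6) is
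$$\frac{\sum_{j\ge1}|e^{ij\delta}-1|^4j^{-2s}}{\sum_{j\ge1}|e^{ij\delta}-1|^2j^{-2s}}.$$
For $s=3/2$, the numerator is $O(\delta^2)$ and the denominator is at least $c\delta^2\log(1/\delta)$. For $s>3/2$, the numerator is $o(\delta^2)$ and the denominator is at least $c\delta^2$. So (6) holds.

**Radial kernels with $d\ge3$.** Center the ball at the origin, and let $\mu_r$ be uniform on the sphere of radius $r$. Then $m_r=\int k(\cdot,y)\,d\mu_r(y)$ is radial. Let $\nu$ be the finite spectral measure of $k$, and let $\Omega(|\xi|)$ be the Fourier transform of the uniform measure on the unit sphere. Bochner's theorem gives
$$\Big\|\sum_jc_jm_{r_j}\Big\|_{\mathcal H}=\Big\|\sum_jc_j\Omega(r_j|\cdot|)\Big\|_{L^2(\nu)}.$$

The standard Bessel estimate is $|\Omega'(u)|\le C(1+u)^{-(d-1)/2}$. For $d\ge3$ it implies $|\partial_r\Omega(r|\xi|)|\le C/r$, uniformly in $\xi$. By dominated convergence, $r\mapsto m_r$ is continuously differentiable for $r>0$ and continuous at $0$.

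If its derivative vanished for all small $r>0$, then $\Omega(r|\xi|)=1$ for $\nu$-almost every $\xi$. This would concentrate $\nu$ at $0$ and make $k$ constant. Hence the derivative is nonzero at some radius inside the ball, and (6) holds there. ∎
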